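# Recursive Teaching Dimension, VC-Dimension and Random Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how the recursive teaching dimension (RTD) compares with the VC-dimension (VCD) on a typical concept class. Classes whose RTD exceeds their VCD have been regarded as rare. We show that almost all classes have this property, with an unbounded gap: almost every class over $n$ instances has RTD $n-\Theta(\log\log n)$ and VCD $n-\log n+O(1)$. For a random class of about $N$ concepts, where $n\le N\le 2^{(1-c)n}$, we determine the RTD exactly, up to a vanishing error inside a ceiling function. It follows that $\mathrm{RTD}\le\mathrm{VCD}$ is typical for classes of size $2^{\alpha n}$ if $\alpha<1/2$, that the constant $1/2$ is best possible, and that $\mathrm{RTD}>\mathrm{VCD}$ is typical if $\alpha>0.7729\ldots$. The main task is to show that removing the easily taught concepts does not set off a chain reaction. We do this by means of edge-isoperimetry and quadratic polynomials over $\mathbb F_2$.

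**Keywords:** recursive teaching, Vapnik-Chervonenkis dimension, random concept classes, sharp thresholds, bootstrap percolation

## 1. Introduction

The number of examples needed for learning a concept depends on who selects them. For randomly drawn examples, it is governed by the VC-dimension. For examples selected by a helpful teacher, a standard measure is the recursive teaching dimension of Zilles et al. (2011). It is obtained by repeatedly removing a concept that is easiest to distinguish from all remaining concepts, and recording the largest number of examples used along the way.

Doliwa et al. (2014) proved $\mathrm{RTD}\le\mathrm{VCD}$ for several families, among them intersection-closed classes and classes of VC-dimension 1. The inequality fails in general. Kuhlmann (1999) found classes on which the ratio of the two parameters is $3/2$, and Chen et al. (2016) reached $5/3$. The worst case is now understood up to constant factors: the RTD is at most quadratic in the VC-dimension (Hu et al., 2017), and this is tight (Hanneke and Shaeiri, 2026).

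These counterexamples come from careful constructions or from computer search, and much less is known about typical classes. Doliwa et al. (2014) describe the classes with $\mathrm{RTD}>\mathrm{VCD}$ as rare. Hu et al. (2017, Section 4) remark, without proof, that a class of $N$ random concepts over $n$ instances satisfies $\mathrm{RTD}<\mathrm{VCD}$ with overwhelming probability when $n$ and $N$ are large. The closest proved result that we know of is due to Simon (2022). He shows by a union bound that, in a class of $n$ concepts induced by a random tournament, every concept requires $\log n-2\log\log n-O(1)$ examples. The VC-dimension of random classes was studied by Ycart and Ratsaby (2008).

In this paper, we ask at which class sizes the inequality $\mathrm{RTD}\le\mathrm{VCD}$ really is the rule. Our main contributions are the following:

- We show that almost all classes violate it. For all but a vanishing fraction of the classes over $n$ instances,
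$$\mathrm{RTD}-\mathrm{VCD}=\log n-\Theta(\log\log n).$$

- We determine the RTD of a random class of about $N$ concepts, for $n\le N\le 2^{(1-c)n}$ and any fixed $c>0$. With high probability,
$$\mathrm{RTD}=\left\lceil \log N-\log\ln\binom{n}{\lfloor\log N\rfloor}+o(1)\right\rceil .$$

- We locate the sizes at which the comparison changes. For $N=2^{\alpha n}$, the inequality $\mathrm{RTD}\le\mathrm{VCD}$ typically holds if $\alpha<1/2$ and typically fails if $\alpha>0.7729\ldots$. In between, the outcome depends on the fractional part of $\log(N/\ln N)$. The remark of Hu et al. is correct for $\alpha<0.156\ldots$, but not in general beyond this point.

The lower bounds require more than an analysis of the first step of a teaching plan. A large random class contains many concepts that are unusually easy to teach, and removing them makes further concepts easy. This is a form of bootstrap percolation, and we borrow from that area the idea of looking for a witness of intermediate size (Aizenman and Lebowitz, 1988; see Balogh and Bollobás, 2006, for the hypercube). The classical processes infect a vertex according to the number of its infected neighbors, whereas ours infects the last healthy vertex of a subcube.

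## 2. Definitions, Notation and Facts

Concepts over the domain $X=[n]$ are identified with points of $\{0,1\}^n=\mathbb F_2^n$, so a concept class $\mathcal C$ is a set of such points. Its restriction to $X'\subseteq X$ is denoted by $\mathcal C_{|X'}$. The set $X'$ is *shattered* if $|\mathcal C_{|X'}|=2^{|X'|}$, and $\mathrm{VCD}(\mathcal C)$ is the largest size of a shattered set. We write $\log$ for the binary logarithm and $H$ for the binary entropy function. Asymptotic statements refer to $n\to\infty$, and "w.h.p." means "with probability tending to 1".

### 2.1 Teaching Plans and Cubes

A *teaching set* for $v\in\mathcal C$ is a set of labeled examples with which $v$ is the only consistent member of $\mathcal C$. Let $\mathrm{TS}_{min}(\mathcal C)$ be the smallest size of a teaching set for any member of $\mathcal C$.

**Definition 1 (Zilles et al., 2011; Doliwa et al., 2014)** *A teaching plan for $\mathcal C$ consists of an ordering $v_1,v_2,\ldots$ of $\mathcal C$ and, for each $i$, a teaching set for $v_i$ in $\{v_i,v_{i+1},\ldots\}$. Its order is the largest size of these sets. $\mathrm{RTD}(\mathcal C)$ is the smallest order of a teaching plan for $\mathcal C$, and $\mathrm{RTD}^*(\mathcal C):=\max_{X'\subseteq X}\mathrm{RTD}(\mathcal C_{|X'})$.*

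We set $\mathrm{RTD}(\emptyset)=0$. Doliwa et al. (2014, Lemma 4, Corollary 8 and inequality (1)) show that every nonempty class satisfies
$$\mathrm{RTD}(\mathcal C)=\max_{\emptyset\ne\mathcal C'\subseteq\mathcal C}\mathrm{TS}_{min}(\mathcal C')\qquad\text{and}\qquad \mathrm{RTD}(\mathcal C)\le\mathrm{RTD}^*(\mathcal C)\le\log|\mathcal C|. \tag{1}$$
In particular, RTD is monotonic under inclusion.

An *$r$-cube* is the set of all points that take prescribed values on $k=n-r$ given instances. The other $r$ instances are called *free*. The number of $r$-cubes is $2^k\binom nk$, and each point lies in $\binom nk$ of them.

**Lemma 2** *Let $k+r=n$.*

1. *$\mathrm{RTD}(\mathcal C)\le k$ iff one can order $\mathcal C$ and assign to each $v\in\mathcal C$ an $r$-cube $Q_v\ni v$ so that all other members of $\mathcal C\cap Q_v$ precede $v$.*
2. *$\mathrm{RTD}(\mathcal C)>k$ iff $\mathcal C$ has a nonempty subclass that no $r$-cube meets in exactly one point.*
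3. *If all but at most $2^k$ members of $\mathcal C$ have a teaching set of size at most $k$ in $\mathcal C$, then $\mathrm{RTD}(\mathcal C)\le k$.*

**Proof** A teaching set of size at most $k$ can be padded to size $k$, and the points consistent with it then form an $r$-cube. This gives the first assertion and, by (1), the second. For the third, teach the exceptional concepts last and apply the logarithmic bound in (1) to them. ■

### 2.2 Random Classes

**Definition 3** *For a real number $N>0$, let $\mu=N2^{-n}$ and $p=1-e^{-\mu}$. The random class $\mathcal C(n,N)$ contains each point of $\{0,1\}^n$ independently with probability $p$.*

Equivalently, $\mathcal C(n,N)$ is the set of concepts obtained in a Poisson number, with mean $N$, of independent uniform draws. We use the following immediate properties:

- We have $p\le\mu$, and the class avoids a given set $A$ with probability $e^{-\mu|A|}$. For an $(n-k)$-cube, this probability is $e^{-\lambda}$, where $\lambda=N2^{-k}$.
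- The restriction of $\mathcal C(n,N)$ to $m$ given instances is distributed as $\mathcal C(m,N)$.
- For $N\le N'$, there is a coupling in which $\mathcal C(n,N)\subseteq\mathcal C(n,N')$.
- For $N=2^n\ln2$, we have $p=1/2$, so all $2^{2^n}$ classes are equally likely. A property that holds w.h.p. in this case is said to hold for *almost all classes*.

### 2.3 Edges and Polynomials

An *edge* is a pair of points at Hamming distance 1. We need two classical facts:

- Every nonempty $A\subseteq\{0,1\}^n$ contains at most $\frac12|A|\log|A|$ edges. This is the edge-isoperimetric inequality (Harper, 1964; Hart, 1976).
- If a polynomial over $\mathbb F_2$ of degree at most $t\le r$ does not vanish identically on an $r$-cube, then it equals 1 on at least $2^{r-t}$ points of that cube. This is the minimum distance of Reed-Muller codes (MacWilliams and Sloane, 1977, Chapter 13).

## 3. Recursive Teaching Dimension and Class Size

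In this section, $\mathcal C=\mathcal C(n,N)$ with $N\le2^n$. For an integer $k=k(n)$ between $0$ and $n$, we write
$$r=n-k,\qquad \lambda=N2^{-k}=\mu2^r,\qquad L=\ln\binom nk .$$
A concept lies in $e^L$ cubes of dimension $r$, and each of them avoids the rest of $\mathcal C$ with probability about $e^{-\lambda}$. We shall see that $\lambda=L$ is the threshold for the existence of a teaching plan of order $k$.

### 3.1 Classes with Many Short Teaching Sets

**Lemma 4** *Fix $\varepsilon\in(0,1)$. If $L=\Omega(\log^2n)$ and $\lambda\le(1-\varepsilon)L$, then $\mathrm{RTD}(\mathcal C)\le k$ w.h.p.*

**Proof** Fix a point $v$, and let $Y$ count the $r$-cubes through $v$ that avoid $\mathcal C\setminus\{v\}$. Two cubes through $v$ with exactly $r-j$ common free instances share $2^{r-j}$ points. The probability that both are counted is therefore at most $e^{\lambda2^{-j}}$ times the product of the individual probabilities. The fraction of ordered pairs of this kind is
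$$\pi_j=\binom kj\binom rje^{-L}\le n^{2j}e^{-L}.$$
Let $J=\lceil3\log L\rceil$. We apply Chebyshev's inequality and split the resulting sum at $J$:
$$\Pr[Y=0]\le\sum_j\pi_j\left(e^{\lambda2^{-j}}-1\right)\le Jn^{2J}e^{-\varepsilon L}+2L^{-2}=o(1/L).$$
The last step uses $J\ln n=O(\sqrt L\log L)$.

The variable $Y$ is independent of the event $v\in\mathcal C$. Hence the expected number of members of $\mathcal C$ without a teaching set of size $k$ is at most $N\cdot o(1/L)=o(2^k)$. Markov's inequality and Lemma 2 complete the proof. ■

### 3.2 Partial Teaching Plans

A union bound over all $r$-cubes shows that no concept has a teaching set of size $k$ when $\lambda$ is sufficiently far above $L+k\ln2$. For classes of exponential size, the term $k\ln 2$ is not negligible. To remove it, we allow a teaching plan to get started and show that it soon gets stuck.

Define the *volume* of a set $A$ by $\mathrm{vol}(A)=|A|2^{-r}$, so that every $r$-cube has volume 1. The next lemma says that a union of cubes of bounded total volume acquires little of this volume in small increments. It is similar in spirit to the decision list compression of Lovett et al. (2020), but its bound does not depend on $k$.

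**Lemma 5** *Let $P_1,\ldots,P_T$ be $r$-cubes. Let $f_i$ be the volume of $Z_i=P_i\setminus\bigcup_{j<i}P_j$, and let $w=\sum_if_i$. Then*
$$\sum_{i:\,f_i>0}f_i\log\frac1{f_i}\le w\log w .$$

**Proof** We may omit the cubes with $f_i=0$. Let $E_i$ be the set of edges that lie in $P_i$ and have at least one endpoint in $Z_i$. Every point of $Z_i$ belongs to $r$ edges of $P_i$, and only the edges inside $Z_i$ are counted twice in this way. By edge-isoperimetry, $|E_i|\ge r|Z_i|-\frac12|Z_i|\log|Z_i|$.

The sets $E_i$ are pairwise disjoint, because an edge of $P_i$ has no endpoint in $Z_j$ for $j>i$. Applying edge-isoperimetry to $\bigcup_iP_i$ and dividing by $2^r$, we obtain
$$\sum_if_i\left(r-\frac{r+\log f_i}2\right)\le\frac{w(r+\log w)}2 .$$
The terms involving $r$ cancel, and the assertion follows. ■

**Definition 6** *Let $Q_0$ be an $r$-cube. A partial plan rooted at $Q_0$ is a nonempty ordered set $\mathcal V\subseteq\mathcal C$, together with an $r$-cube $Q_v\ni v$ for each $v\in\mathcal V$, such that the following holds for every $v\in\mathcal V$:*

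1. *All members of $\mathcal C\cap Q_v$ other than $v$ belong to $\mathcal V$ and precede $v$.*
2. *There is a sequence $v_1,\ldots,v_j=v$ in $\mathcal V$ with $v_1\in Q_0$ and $v_{i+1}\in Q_{v_i}$ for all $i<j$.*

*The volume of the partial plan is $\mathrm{vol}(\bigcup_{v\in\mathcal V}Q_v)$.*

A partial plan of bounded volume may use an unbounded number of cubes. Lemma 5 lets us extract from it an unlikely event that involves only boundedly many.

**Lemma 7** *Fix $\varepsilon\in(0,1)$ and integers $1\le V\le K$. Suppose that $\lambda\ge(1+\varepsilon)L$ and $\lambda/\ln n\to\infty$. Then, for large $n$ and every given $r$-cube $Q_0$, the probability that some partial plan rooted at $Q_0$ has volume in $[V,K]$ is at most $e^{-\varepsilon\lambda V/5}$.*

**Proof** Let $\theta=\varepsilon/8$ and $\gamma=\theta/(K+1)^2$. Choose a constant $\eta\in(0,1/2)$ such that
$$\theta\log(1/\eta)>(K+1)\log(K+1). \tag{2}$$
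Call two $r$-cubes *near* if their intersection has volume greater than $\gamma$. A cube near $Q$ arises from $Q$ by prescribing $j$ free instances and releasing $j$ prescribed ones, for some $j<\log(1/\gamma)$. Thus each cube is near at most $\Delta=n^{O(1)}$ cubes, including itself.

Consider a partial plan $\mathcal V$ rooted at $Q_0$ whose volume is $w\in[V,K]$.

*Step 1: choosing centers.* We choose points $x_1,x_2,\ldots\in\mathcal V$ and call the cubes $R_i=Q_{x_i}$ *centers*. A concept $v\in\mathcal V$ is *covered* if $Q_v$ is near a center chosen so far. As long as some concept is uncovered, take its sequence from Condition 2 and let the next point $x_i$ be the first uncovered member of that sequence. Then $x_i$ lies in $Q_0$ or in a cube near an earlier center, and $x_i$ becomes covered.

The process ends with $g\ge1$ distinct points. No two centers are near each other, and every $Q_v$ is near some center. By inclusion-exclusion, any $g'$ centers have a union of volume at least $g'-\gamma g'^2/2$. For $g'=K+1$ this exceeds $K$. Consequently,
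$$g\le K\qquad\text{and}\qquad w\ge g-\theta. \tag{3}$$

*Step 2: finding a large set with few concepts.* To *saturate* a set $W$ means to add $r$-cubes $Q$ with $0<\mathrm{vol}(Q\setminus W)\le\eta$ to $W$, one at a time, until no such cube is left. We always take the first eligible cube in a fixed list of all $r$-cubes, so saturation does not depend on $\mathcal C$.

Start with $W=\emptyset$ and go through $\mathcal V$ in order. If $Q_v\subseteq W$, do nothing. Otherwise, record $Q_v$ as the next cube $P_i$, put $Z_i=P_i\setminus W$, add $P_i$ to $W$, and saturate $W$. Let $P_1,\ldots,P_h$ be the recorded cubes, and let $Z=Z_1\cup\cdots\cup Z_h$. Note that $Z$ is determined by the sequence $P_1,\ldots,P_h$.

The sets $Z_i$ are disjoint, each has volume greater than $\eta$, and $\mathrm{vol}(Z)\le K$. Hence $h\le K/\eta$. When $P_i=Q_v$ is recorded, all members of $\mathcal C\cap Q_v$ other than $v$ already lie in $W$, by Condition 1. Therefore $|\mathcal C\cap Z|\le h$.

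We claim that all saturations together add volume less than $\theta$. Otherwise, stop at the first moment at which they have added volume at least $\theta$. At this moment $\mathrm{vol}(W)\le K+\theta+\eta\le K+1$. Apply Lemma 5 to the sequence of all cubes added so far, recorded or not. The cubes added in saturations contribute at least $\theta\log(1/\eta)$ to the left-hand side, which contradicts (2).

The final set $W$ contains every $Q_v$. The claim and (3) thus give
$$\max\{V,g\}-2\theta\le\mathrm{vol}(Z)\le K. \tag{4}$$

*Step 3: counting.* Call a tuple $(x_1,R_1,\ldots,x_g,R_g;P_1,\ldots,P_h)$ of points and $r$-cubes a *certificate* if

- $1\le g\le K$ and $h\le K/\eta$;
- the points $x_i$ are distinct, $x_i\in R_i$, and $x_i$ lies in $Q_0$ or in a cube near one of $R_1,\ldots,R_{i-1}$;
- each $P_j$ is near some $R_i$, and the set $Z$ determined by $P_1,\ldots,P_h$ satisfies (4).

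This definition does not refer to $\mathcal C$. A certificate is *valid* if $x_1,\ldots,x_g\in\mathcal C$ and $|\mathcal C\cap Z|\le h$. Steps 1 and 2 turn the partial plan into a valid certificate.

For given $g$ and $h$, there are at most $(K\Delta2^re^L)^g(K\Delta)^h$ certificates. To bound the probability of validity, treat the points $x_i$ and the remaining points of $Z$ separately. Since $p\le\mu\le1$, this probability is at most
$$\mu^g\sum_{i=0}^h(\mu|Z|)^i\,e^{-\mu(|Z|-g-h)}\le\mu^g\,\lambda^{O(1)}\,e^{-\lambda\,\mathrm{vol}(Z)} .$$
Put $z=\max\{V,g\}\ge1$. We have $\mu2^r=\lambda$ and $L\le(1-\varepsilon/2)\lambda$. The expected number of valid certificates with parameters $g,h$ is therefore at most
$$(n\lambda)^{O(1)}e^{Lg-\lambda z+2\theta\lambda}\le(n\lambda)^{O(1)}e^{-\varepsilon\lambda z/2+\varepsilon\lambda/4}\le(n\lambda)^{O(1)}e^{-\varepsilon\lambda V/4}.$$
There are boundedly many pairs $(g,h)$, and $(n\lambda)^{O(1)}=e^{o(\lambda)}$. The lemma follows. ■

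**Lemma 8** *Fix $\varepsilon\in(0,1)$ and $A>0$. If $\lambda\ge(1+\varepsilon)L$, $k\le A\lambda$ and $\lambda/\ln n\to\infty$, then $\mathrm{RTD}(\mathcal C)>k$ w.h.p.*

**Proof** Let $V=\lceil10(A+1)/\varepsilon\rceil$, and fix an $r$-cube $Q^*$. The following statements hold w.h.p.:

(a) $Q^*$ meets $\mathcal C$.

(b) No partial plan rooted at $Q^*$ has volume in $[1,V+1]$.

(c) No partial plan, whatever its root, has volume in $[V,2V+1]$.

Indeed, (a) fails with probability $e^{-\lambda}$, and (b) follows from Lemma 7. For (c), there are $2^ke^L\le e^{(A+1)\lambda}$ roots, and Lemma 7 bounds the failure probability for each of them by $e^{-2(A+1)\lambda}$.

Suppose that (a)–(c) hold and that $\mathrm{RTD}(\mathcal C)\le k$. Take an ordering and cubes $Q_v$ as in Lemma 2. For $U\subseteq\mathcal C$, let $D(U)$ be the smallest superset of $U$ that contains $\mathcal C\cap Q_v$ whenever it contains $v$. Put $w(U)=\mathrm{vol}(\bigcup_{v\in D(U)}Q_v)$. The function $w$ is subadditive. If $U$ is nonempty and contained in an $r$-cube, then $D(U)$ is a partial plan of volume $w(U)$ rooted at that cube.

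By (a) and (b), some concept $v$ satisfies $w(\{v\})>V+1$. Choose the earliest such $v$, and let $U=(\mathcal C\cap Q_v)\setminus\{v\}$. Then $w(U)\ge w(\{v\})-1>V$, whereas $w(\{u\})\le V+1$ for all $u\in U$. A minimal subset $U'\subseteq U$ with $w(U')>V$ therefore satisfies $w(U')\le2V+1$. Since $U'\subseteq Q_v$, this contradicts (c). ■

### 3.3 The Value of the RTD

**Theorem 9** *Fix $c,\varepsilon\in(0,1)$. Let $n\le N\le2^{(1-c)n}$ and $\Lambda=\ln\binom n{\lfloor\log N\rfloor}$. Then w.h.p.*
$$\left\lceil\log\frac N\Lambda-\varepsilon\right\rceil\le\mathrm{RTD}(\mathcal C(n,N))\le\left\lceil\log\frac N\Lambda+\varepsilon\right\rceil .$$

**Proof** Let $m=\lfloor\log N\rfloor$. From $\lfloor\log n\rfloor\le m\le(1-c)n$, we get $\Lambda=\Omega(\log^2n)$ and
$$cm\le m\ln(n/m)\le\Lambda\le m\ln n=O(m^2).$$
Hence an integer $k=\log(N/\Lambda)+O(1)$ lies between $0$ and $m$ for large $n$. Consecutive binomial coefficients differ by a factor of at most $n$, so
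$$|L-\Lambda|\le(m-k)\ln n=O(\log\Lambda\cdot\log n)=o(\Lambda).$$
For $k=\lceil\log(N/\Lambda)+\varepsilon\rceil$, we have $\lambda\le2^{-\varepsilon}\Lambda$, and Lemma 4 applies. For $k=\lceil\log(N/\Lambda)-\varepsilon\rceil-1$, we have $\lambda>2^\varepsilon\Lambda$ and $k\le m\le\lambda/c$, and Lemma 8 applies. ■

In particular, the RTD is concentrated on a single value whenever $\log(N/\Lambda)$ stays bounded away from the integers.

## 4. Recursive Teaching Dimension of Almost All Classes

We now turn to the case $p=1/2$. Lemma 8 requires $\lambda=\Omega(n)$ here, and so it only reaches cubes of dimension $\log n-O(1)$. To handle cubes of dimension $O(\log\log n)$, we construct a subclass as in the second part of Lemma 2. We delete all regions in which the class is unusually sparse, after enlarging them in such a way that the deletion creates no easily taught concepts.

### 4.1 Quadratic Hulls

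By a *quadratic* we mean a polynomial over $\mathbb F_2$ of degree at most 2. The *hull* of $A\subseteq\mathbb F_2^n$ is the set of common zeros of all quadratics that vanish on $A$. This is the degree-2 closure of Nie and Wang (2015). The *rank* $\rho(A)$ is the dimension of the space of functions on $A$ given by quadratics.

Rank is subadditive, and a set has the same rank as its hull. For $r\ge2$, a subset of an $r$-cube has rank at most $1+r+\binom r2\le r^2$. Taking hulls commutes with translations.

The next lemma is a weak form of a known rank bound (see Keevash and Sudakov, 2005). We include a short proof.

**Lemma 10** *Every nonempty $A\subseteq\mathbb F_2^n$ satisfies $|A|\le2^{3\sqrt{\rho(A)}}$.*

**Proof** Order the monomials by degree, and lexicographically within each degree. Call a monomial *standard* if its restriction to $A$ is not a linear combination of the restrictions of earlier monomials. There are $|A|$ standard monomials, and $\rho=\rho(A)$ of them have degree at most 2. Standard monomials are multilinear, and their divisors are standard.

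Form the graph whose vertices are the standard variables and whose edges are the standard monomials of degree 2. It has fewer than $\rho$ vertices and fewer than $\rho$ edges. The variables of any standard monomial form a clique.

List the vertices in order of increasing degree. If a vertex has $D$ later neighbors, then each of them has degree at least $D$, so $D^2\le2\rho$. Counting nonempty cliques by their first vertex gives
$$|A|\le1+(\rho-1)2^{\sqrt{2\rho}}\le\rho\,2^{\sqrt{2\rho}}\le2^{3\sqrt\rho}. \qquad ■$$

### 4.2 Clusters of Sparse Patches

In this subsection, $\mathcal C$ is uniformly distributed over all classes, and
$$\ell=\lceil\log\log n\rceil+1,\qquad r=3\ell+2\lceil\log\ell\rceil,\qquad M=2^{r-2\ell}.$$
Since $M\ge\ell^2\log n$, we have
$$r\log n+\ell r^2=o(M). \tag{5}$$

A *patch* is a nonempty set of the form
$$\{x\in Q\mid f_1(x)=\cdots=f_\ell(x)=1\},$$
where $Q$ is an $r$-cube and $f_1,\ldots,f_\ell$ are quadratics. The product $f_1\cdots f_\ell$ has degree at most $2\ell$, so every patch has at least $M$ points. A patch is *sparse* if it contains at most one member of $\mathcal C$. This has probability at most $(M+1)2^{-M}$, and these events are independent for pairwise disjoint patches.

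The *size* of a family of patches is the number of its members, and its *hull* is the hull of their union. By Lemma 10, the hull of a family of size $s$ has at most $2^{3r\sqrt s}$ points.

**Definition 11** *Clusters are the families of patches generated by the following rules:*

1. *A single patch forms a cluster.*
2. *Consider two clusters of sizes $s_1$ and $s_2$, where $s_1\le s_2\le s_1^2$. If their $s_1+s_2$ patches are pairwise disjoint and some $r$-cube meets both hulls, then their union is a cluster.*

*A cluster is sparse if all its patches are sparse.*

The restriction $s_2\le s_1^2$ keeps the number of clusters small. At the same time, it forces neighboring clusters that cannot be merged to have very different sizes. Sorting rare defects by scale in this way is a familiar device (see, e.g., Gács, 1986).

**Lemma 12** *W.h.p., every sparse cluster has size less than $n$, and no sparse cluster has the point $\vec0$ in its hull.*

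**Proof** Let $a(s)$ be the number of clusters of size $s$ up to translation. Then $a(1)\le n^r2^{\ell r^2}$.

A cluster formed by the second rule is determined, up to translation, by the translation classes of its two parts, one point in the hull of each part, and the difference of these points. The points can be chosen in a common $r$-cube, so there are at most $(2n)^r$ possible differences. Since $\sqrt{s_1}\le\sqrt{s_2}\le s_1$, we obtain, for $s\ge2$,
$$a(s)\le\sum_{\substack{s_1+s_2=s\\1\le s_1\le s_2}}a(s_1)\,a(s_2)\,2^{6rs_1}(2n)^r .$$
It follows by induction that
$$a(s)\le a(1)^s\,(2n)^{r(s-1)}\,2^{7rs\log s}. \tag{6}$$
Indeed, $s_1\log s_1+s_2\log s_2\le s\log s-s_1$. So the term indexed by $s_1$ is at most $2^{-rs_1}$ times the right-hand side of (6), and these factors sum to at most 1.

At most $a(s)2^{3r\sqrt s}$ clusters of size $s$ have a given point in their hull. For $s\le2n$, this number is at most $2^{s\cdot o(M)}$, uniformly in $s$, by (5) and (6). For large $n$, the expected number of sparse clusters among them is therefore at most $2^{-sM/2}$.

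Summing over $1\le s<n$ shows that w.h.p. no sparse cluster of size less than $n$ has $\vec0$ in its hull. Summing over $n\le s\le2n$ and over all $2^n$ points shows that w.h.p. no sparse cluster has size in $[n,2n]$. Finally, every sparse cluster of size greater than $2n$ contains a sparse cluster of size in $[n,2n]$, as one sees by repeatedly passing to the larger of its two parts. ■

**Theorem 13** *Almost all classes $\mathcal C$ over $[n]$ satisfy*
$$n-(3+o(1))\log\log n\le\mathrm{RTD}(\mathcal C)\le n-\log\log n+2 .$$

**Proof** For the lower bound, assume the conclusion of Lemma 12. Choose a maximal family $\mathcal F$ of pairwise disjoint sparse patches, and partition it into as few clusters as possible. Let $W$ be the union of the hulls of these clusters. Then $W$ contains every patch in $\mathcal F$, and $\vec0\notin W$.

We claim that every $r$-cube $Q$ containing a point $v\notin W$ contains at least two members of $\mathcal C\setminus W$. Let $s_1\le\cdots\le s_j$ be the sizes of those clusters of the partition whose hulls meet $Q$. No two of them can be merged, so $s_{i+1}>s_i^2$ for all $i<j$. Hence $s_i\ge2^{2^{i-2}}$ for $i\ge2$. All sizes are less than $n$, and so $j\le\ell$.

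For each of these $j$ hulls, there is a quadratic $f_i$ that vanishes on the hull and satisfies $f_i(v)=1$. Put $f_i=1$ for $j<i\le\ell$. The set
$$P=\{x\in Q\mid f_1(x)=\cdots=f_\ell(x)=1\}$$
contains $v$, so it is a patch. It is disjoint from $W$, and hence from all patches in $\mathcal F$. By the maximality of $\mathcal F$, it is not sparse. This proves the claim.

Taking $v=\vec0$ shows that $\mathcal C\setminus W$ is nonempty. The claim also shows that no $r$-cube meets $\mathcal C\setminus W$ in exactly one point. By Lemma 2,
$$\mathrm{RTD}(\mathcal C)>n-r=n-(3+o(1))\log\log n .$$

For the upper bound, let $b=\lfloor\log\log n\rfloor-1$. Through any point $v$ there are $\lfloor n/b\rfloor$ cubes of dimension $b$ with pairwise disjoint sets of free instances. They avoid $\mathcal C\setminus\{v\}$ independently, each with probability at least $2^{-2^b}\ge n^{-1/2}$. The probability that none of them does so is at most $\exp(-\lfloor n/b\rfloor/\sqrt n)=o(2^{-b})$. By Markov's inequality, w.h.p. at most $2^{n-b}$ members of $\mathcal C$ lack a teaching set of size $n-b$. Lemma 2 yields $\mathrm{RTD}(\mathcal C)\le n-b$. ■

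The lower bound cannot be detected in the first step of a teaching plan. To see this, partition $\{0,1\}^n$ into parallel cubes of dimension $\lfloor\log n\rfloor-1$. There are at least $2^n/n$ of them, and each contains exactly one member of $\mathcal C$ with probability at least $2^{-n/2}$, independently of the others. Thus almost all classes satisfy $\mathrm{TS}_{min}(\mathcal C)\le n-\log n+2$.

## 5. Recursive Teaching Dimension and VC-Dimension

The VC-dimension of a random class is given by a standard coupon-collector calculation (cf. Ycart and Ratsaby, 2008). We include the version that we need.

**Lemma 14** *Fix $\varepsilon\in(0,1)$. Let $n\le N\le2^n$ and $y=\log(N/\ln N)$. Then w.h.p.*
$$\lfloor y-\varepsilon\rfloor\le\mathrm{VCD}(\mathcal C(n,N))\le\lfloor y+\varepsilon\rfloor .$$

**Proof** A given set of $k$ instances is shattered with probability $(1-e^{-\lambda})^{2^k}$, where $\lambda=N2^{-k}$. For $k=\lfloor y-\varepsilon\rfloor$, we have $2^ke^{-\lambda}\le N^{1-2^\varepsilon}\to0$, so the set is shattered w.h.p.

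For $k=\lfloor y+\varepsilon\rfloor+1$, we have $\lambda\le2^{-\varepsilon}\ln N$ and $2^k\ge N/\ln N$. The probability is then at most $\exp(-N^{1-2^{-\varepsilon}}/\ln N)$. A union bound over the at most $n^k\le N^{\log N}$ sets of size $k$ completes the proof. ■

### 5.1 Typical Classes with RTD Exceeding VCD

For $N=2^n\ln2$, we have $y=n-\log n+o(1)$. Theorem 13 and Lemma 14 thus yield:

**Corollary 15** *Almost all classes $\mathcal C$ over $[n]$ satisfy*
$$\mathrm{RTD}(\mathcal C)-\mathrm{VCD}(\mathcal C)=\log n-\Theta(\log\log n).$$

To describe smaller classes, let
$$\delta(\alpha)=\log\frac{\alpha}{H(\alpha)}\qquad(0<\alpha<1).$$
Since $H$ is strictly concave and $H(0)=0$, this function is strictly increasing. It takes the value $-2$ at $\alpha_0=0.156\ldots$, the value $-1$ at $1/2$, and the value $0$ at $\alpha_1=0.7729\ldots$.

**Theorem 16** *Let $n\le N\le2^n$, suppose that $(\log N)/n\to\alpha\in[0,1]$, and let $\mathcal C=\mathcal C(n,N)$.*

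1. *If $\alpha<\alpha_0$, then $\mathrm{RTD}(\mathcal C)<\mathrm{VCD}(\mathcal C)$ w.h.p.*
2. *If $\alpha<1/2$, then $\mathrm{RTD}(\mathcal C)\le\mathrm{VCD}(\mathcal C)$ w.h.p.*
3. *If $\alpha>\alpha_1$, then $\mathrm{RTD}(\mathcal C)>\mathrm{VCD}(\mathcal C)$ w.h.p.*
4. *Suppose that $0<\alpha<1$, that the fractional part of $\log(N/\ln N)$ tends to $\varphi\in(0,1)$, and that $\varphi+\delta(\alpha)$ is not an integer. Then w.h.p.*
$$\mathrm{RTD}(\mathcal C)-\mathrm{VCD}(\mathcal C)=\lceil\varphi+\delta(\alpha)\rceil .$$

*None of the constants $\alpha_0$, $1/2$ and $\alpha_1$ can be improved.*

**Proof** Let $\Lambda$ and $y$ be as in Theorem 9 and Lemma 14. Assume first that $0<\alpha<1$. By Stirling's formula, $\Lambda/\ln N\to H(\alpha)/\alpha$, and hence
$$\log(N/\Lambda)=y+\delta(\alpha)+o(1).$$
Theorem 9 and Lemma 14, with a sufficiently small $\varepsilon$, now give the fourth assertion. They also show that, for each fixed $\varepsilon>0$, w.h.p.
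$$\delta(\alpha)-3\varepsilon\le\mathrm{RTD}(\mathcal C)-\mathrm{VCD}(\mathcal C)\le\delta(\alpha)+2+3\varepsilon .$$
Since the difference is an integer, the first three assertions follow for these $\alpha$.

If $\alpha=0$, then $\Lambda/\ln N\to\infty$, and the same two results show that the difference tends to $-\infty$ in probability. If $\alpha=1$, fix an integer $j$ and let $k=\lfloor y\rfloor+j$. Then $\lambda=\Theta(n)$ and $L=o(n)$, so Lemma 8 gives $\mathrm{RTD}(\mathcal C)>k$ w.h.p. As $j$ is arbitrary, the difference tends to $+\infty$ in probability.

Finally, any $\varphi\in(0,1)$ can be realized by changing $N$ by a bounded factor, which does not affect $\alpha$. By the fourth assertion, taking $\varphi$ close to 1 violates the conclusion of the first assertion if $\alpha_0<\alpha<1$, and that of the second if $1/2<\alpha<1$. Taking $\varphi$ close to 0 violates the conclusion of the third if $0<\alpha<\alpha_1$. ■

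For $0<\alpha<1$, Theorem 16 also holds for the class formed by exactly $N$ independent uniform draws, which is the model of Hu et al. (2017). This class can be coupled so as to lie w.h.p. between $\mathcal C(n,N-N^{2/3})$ and $\mathcal C(n,N+N^{2/3})$, and both parameters are monotonic.

### 5.2 Restrictions to Subdomains

A small random class has a low RTD because the teacher has many instances to choose from. This advantage disappears on a subdomain, and so $\mathrm{RTD}^*$ exceeds the VC-dimension throughout our range of sizes.

**Corollary 17** *Let $n\le N\le2^n$ and $\mathcal C=\mathcal C(n,N)$. Then w.h.p.*
$$\mathrm{RTD}^*(\mathcal C)-\mathrm{VCD}(\mathcal C)=(1+o(1))\log\log N .$$

**Proof** Let $m=\lfloor\log N\rfloor$. The restriction of $\mathcal C$ to $[m]$ is distributed as $\mathcal C(m,N)$. Since $N\ge2^m\ln2$, it can be coupled so as to contain a uniformly random class over $[m]$. Theorem 13 gives $\mathrm{RTD}^*(\mathcal C)\ge\log N-O(\log\log\log N)$ w.h.p.

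On the other hand, $|\mathcal C|\le2N$ w.h.p., so $\mathrm{RTD}^*(\mathcal C)\le\log N+1$ by (1). By Lemma 14, $\mathrm{VCD}(\mathcal C)=\log N-\log\log N+O(1)$ w.h.p. ■

## 6. Conclusions

This paper shows that the inequality $\mathrm{RTD}\le\mathrm{VCD}$ is typical of small classes and fails for almost all classes. The change begins at about $2^{n/2}$ concepts and is complete at about $2^{0.773n}$. The typical ratio of the two parameters tends to 1 throughout, so large ratios are indeed exceptional, as Hu et al. (2017) suggested. Since the RTD lower-bounds the complexity of self-directed learning (Doliwa et al., 2014, Corollary 8), our lower bounds apply to that model too. In particular, almost every class forces a self-directed learner to make $n-O(\log\log n)$ mistakes.

Three questions remain open. Theorem 13 places $n-\mathrm{RTD}$ between $1-o(1)$ and $3+o(1)$ times $\log\log n$, and we conjecture that the first factor is the right one. Theorem 9 does not give the exact value for classes of size $2^{(1-o(1))n}$. Finally, the classes considered here have growing VC-dimension. We do not know whether $\mathrm{RTD}>\mathrm{VCD}$ is rare among the classes of a fixed VC-dimension $d\ge2$.
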